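# The Minimax Regret of Wasserstein-Robust Bayesian Optimization with Uncontrolled Continuous Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to optimize an unknown function against the worst context distribution in a Wasserstein ball, when contexts can be observed but not chosen. At a fixed radius, existing general bounds on this robust regret are linear in the horizon $T$. For product kernels with a universal action factor, and for every context distribution, we prove that the minimax robust regret is $\sqrt{T\Lambda_T}$ up to logarithms. Here $\Lambda_T$ is an explicit worst-context version of the information gain. The same characterization holds for total variation and maximum mean discrepancy balls. We also give a necessary and sufficient condition for sublinear regret, and determine the dependence on the radius for the two standard kernels. For the squared exponential kernel, it is governed by the Green function of the support of the contexts. For Matérn kernels, there are three phases, and the context dimension enters the rate only above an explicit critical radius. One algorithm attains all the upper bounds without knowing the context distribution.

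## 1 INTRODUCTION

Bayesian Optimization (BO) searches for the maximizer of an expensive function from noisy evaluations. In many applications the reward $f(x,c)$ depends on an action $x$ and on a context $c$, such as weather or demand, that the environment draws after the action is chosen. If the context distribution may shift, it is natural to solve

$$\max_{x\in\mathcal X}\ \inf_{Q\in\mathcal B}\ \mathbb E_{c\sim Q}[f(x,c)] \tag{1}$$

for an ambiguity set $\mathcal B$. This is Distributionally Robust BO (DRBO). Micheli et al. (2025) developed it for continuous contexts and Wasserstein balls.

It has remained unclear when (1) can be learned, and at what cost. The worst distribution may put mass on contexts that are rarely or never observed. Accordingly, the robust regret bound of Kirschner et al. (2020) contains the sum of the radii, which is linear in $T$ at a fixed radius. They suggest that enough coverage of the context space should remove this term, and leave a precise formulation open. Micheli et al. (2025) use a robust acquisition function, but measure regret against the non-robust optimum. They ask whether the covering number and the information gain in their bounds reflect a real limitation.

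We answer both questions for a time-invariant context distribution. Our contributions are the following.

- **A characterization at fixed radius.** For product kernels and every context distribution, the minimax robust regret is $\tilde\Theta(\sqrt{T\Lambda_T})$ (Theorem 6). It is sublinear exactly when no nonzero function in the context RKHS vanishes on the support of the contexts (Corollary 7).
- **The cost of unseen contexts.** For the squared exponential kernel and contexts confined to a convex subset, the regret at fixed radius is $\sqrt T\exp((G+o(1))\log T/\log\log T)$, with an explicit constant $G$ (Theorem 8).
- **The radius at which the curse of dimensionality appears.** For Matérn kernels with $\nu\ge2$ and context distributions bounded below, we find the minimax regret at every radius (Theorem 9). The usual Lipschitz relaxation of (1) is statistically harder than (1) itself (Corollary 10).
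- **One algorithm for all cases.** Its analysis uses no covering number of a function class (Theorem 3).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the results, and Section 5 concludes. All proofs are in the supplementary material.

## 2 RELATED WORK

Kirschner et al. (2020) introduced DRBO and the robust regret, using maximum mean discrepancy (MMD) balls. Their bounds are sublinear if the radii shrink or if the learner may choose the context, as it may in Nguyen et al. (2020). Tay et al. (2022), Husain et al. (2023) and Huang et al. (2024) study other ambiguity sets and cheaper acquisition functions. Inatsu et al. (2022) treat uncontrolled contexts on a finite set. For Wasserstein balls, Micheli et al. (2025) and Ramazyan and Derkach (2026) bound the non-robust regret.

Lower bounds are known for standard kernel bandits (Scarlett et al., 2017) and for perturbed actions (Cai and Scarlett, 2021). Luong et al. (2026) prove lower bounds for transport-robust policy learning with finitely many contexts. Closest to our characterization is the general $\tilde\Omega(\sqrt{T\gamma_T})$ bound of Ma and Scarlett (2026), which has no contexts. We use their family of hard functions, built from a D-optimal design, for the action variable.

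Our algorithm uses the layering of Auer (2002) and Valko et al. (2013), and mean embeddings as in Kirschner and Krause (2019). We handle the empirical center by duality, as Lee and Raginsky (2018) do. The Matérn upper bound uses local polynomials, as in Liu et al. (2021). The quantity $\Lambda_T$ is related to the regularized Christoffel function (Pauwels et al., 2018). The use of polynomial growth to quantify noisy extrapolation appears in Demanet and Townsend (2019).

## 3 PROBLEM FORMULATION

Let $\mathcal X\subset\mathbb R^{d_x}$ be compact, let $\mathcal C\subset\mathbb R^{d_c}$ be compact and convex with diameter $D_{\mathcal C}>0$, and put $d=d_x+d_c$. In round $t\le T$, where $T\geq2$, the learner chooses $x_t\in\mathcal X$. It then observes $c_t$ and $y_t=f(x_t,c_t)+\eta_t$. The contexts are i.i.d. with unknown law $P$. The noise is i.i.d., centered, 1-sub-Gaussian and independent of the contexts.

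### 3.1 Robust Objective and Robust Regret

Let $d_W$ be the type-1 Wasserstein distance for the Euclidean norm, and let $\mathcal B^\varepsilon(Q)$ be the ball of laws on $\mathcal C$ with center $Q$ and radius $\varepsilon$. The learner knows a bound $\varepsilon\in[0,D_{\mathcal C}]$ on radii $\varepsilon_t$ that are fixed in advance. We consider two settings.

- In the **general setting**, $\mathcal B_t=\mathcal B^{\varepsilon_t}(\hat P_t)$ is revealed before round $t$. The centers are fixed in advance, and $P\in\mathcal B_t$.
- In the **data-driven setting**, $\mathcal B_t=\mathcal B^{\varepsilon_t}(P)$ and only $\varepsilon_t$ is revealed.

The robust value and the **instantaneous** and **cumulative robust regret** are

$$V_t(x)=\inf_{Q\in\mathcal B_t}\mathbb E_Q f(x,\cdot),\qquad r_t=\max_xV_t(x)-V_t(x_t),\qquad R_T=\sum_{t=1}^Tr_t .$$

At $\varepsilon=0$, the data-driven regret is that of Micheli et al. (2025).

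### 3.2 Kernel Assumptions and Surrogate Model

The function $f$ lies in the unit ball of the Reproducing Kernel Hilbert Space (RKHS) of a kernel $k$ on $\mathcal X\times\mathcal C$. Write $\phi(z)=k(\cdot,z)$. We keep the regularity assumption of Micheli et al. (2025) throughout.

**Assumption 1.** For all $z,z'$, $\|\phi(z)\|\le1$ and $\|\phi(z)-\phi(z')\|\le L\|z-z'\|$.

The surrogate fitted to a dataset is the minimizer $\mu$ of $\sum_j(y_j-\mu(x_j,c_j))^2+\lambda\|\mu\|^2$. For a law $Q$ and a positive operator $A$, write

$$\phi(x,Q)=\mathbb E_Q\phi(x,c),\qquad \Sigma_{x,Q}=\mathbb E_Q[\phi(x,c)\phi(x,c)^\top],\qquad \|v\|_A^2=\langle v,Av\rangle .$$

The **minimax robust regret** is

$$\mathcal R_T(P,\varepsilon)=\inf_{\text{algorithms}}\ \sup_{\|f\|\le1}\mathbb E R_T,$$

where $\mathcal B_t=\mathcal B^\varepsilon(P)$ for all $t$, the noise is standard Gaussian, and the algorithm knows $P$. Lower bounds on $\mathcal R_T$ therefore apply to both settings. All our upper bounds hold in both settings, with $P$ unknown.

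The symbols $\lesssim$, $\gtrsim$ and $C$ hide constants that do not depend on $T$ or $\delta$, nor on $\varepsilon$ unless the radius is said to be fixed. Tildes also hide powers of $\log T$.

## 4 MINIMAX ROBUST REGRET

### 4.1 Algorithm and General Upper Bound

A Wasserstein adversary can exploit an estimation error only through its mean and its increments at scale $\varepsilon$.

**Lemma 1.** *Let $g$ be continuous on $\mathcal C$, and let $d_W(Q,Q')\le j\varepsilon$. Then*

$$|\mathbb E_Qg-\mathbb E_{Q'}g|\le(1+j)\max_{\|c-c'\|\le\varepsilon}|g(c)-g(c')| .$$

We therefore measure uncertainty on the set of functionals

$$\mathcal L_Q(x)=\{\phi(x,Q)\}\cup\{\phi(x,c)-\phi(x,c'):\|c-c'\|\le\varepsilon\}.$$

Define a width and the corresponding **robust information gain** by

$$\sigma_{Q,\lambda}(x\mid x_{1:i})=\max_{\ell\in\mathcal L_Q(x)}\|\ell\|_{(\lambda I+\sum_{j\le i}\Sigma_{x_j,Q})^{-1}},\qquad \Gamma_T(\varepsilon)=\sup_{x_{1:T}}\sum_{t=1}^T\sigma^2_{P,1}(x_t\mid x_{1:t-1}).$$

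The width depends on past actions, but not on the contexts or rewards that accompanied them. This lets the analysis treat those actions as a fixed design.

**Algorithm 1 (Layered robust elimination).** Set $\lambda=C_0\log(T/\delta)$, where $C_0$ is sufficiently large in terms of $d$, $L$ and the diameters. Fix an ordered $1/T$-net $\mathcal X_0\subset\mathcal X$ of minimal size. Play any action in round 1.

For $n=1,2,4,\dots$, the rounds $n<t\le\min(2n,T)$ form an epoch. At its start, let $P_n$ be the empirical law of $c_1,\dots,c_n$, and create empty datasets $\mathcal D_1,\mathcal D_2,\dots$. Let $\hat{\mathcal B}_t=\mathcal B_t$ in the general setting and $\hat{\mathcal B}_t=\mathcal B^{\varepsilon_t}(P_n)$ in the data-driven setting. In round $t$, start with $S=\mathcal X_0$ and layer $s=1$, and repeat:

1. Using the actions in $\mathcal D_s$, compute $w_s(x)=16\sqrt\lambda\,\big(\sigma_{P_n,\lambda}(x\mid\mathcal D_s)+n^{-1/2}\big)$.
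2. If some $x\in S$ has $w_s(x)>2^{-s}$, play the first such $x$, add the observation to $\mathcal D_s$, and end the round.
3. Otherwise fit $\mu$ to $\mathcal D_s$ and put $\hat V(x)=\inf_{Q\in\hat{\mathcal B}_t}\mathbb E_Q\mu(x,\cdot)$. Keep in $S$ only the actions with $\hat V(x)\ge\max_S\hat V-2^{1-s}$, and increase $s$ by one.

**Theorem 2 (Instantaneous robust regret).** *With probability at least $1-\delta$, for all $2\le t\le T$,*

$$r_t\lesssim\sqrt\lambda\,\big(\sigma_{P,\lambda}(x_t\mid\mathcal D^{(t)})+t^{-1/2}\big),$$

*where $\mathcal D^{(t)}$ is the dataset that round $t$ joins, taken just before it joins.*

**Theorem 3 (Cumulative robust regret).** *With probability at least $1-\delta$,*

$$R_T\lesssim\log(T/\delta)\sqrt{T\,(1+\Gamma_T(\varepsilon))}.$$

*The constants in both theorems are independent of $P$.*

**Corollary 4 (Zero radius).** *Let $\bar\gamma_T$ be the maximum information gain of the kernel $\langle\phi(x,P),\phi(x',P)\rangle$ on $\mathcal X$. At $\varepsilon=0$, Algorithm 1 has regret $\tilde O(\sqrt{T(1+\bar\gamma_T)})$. This is $\tilde O(T^{(d_x+1)/(d_x+2)})$ for every kernel satisfying Assumption 1.*

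Thus neither the covering number nor the joint information gain limits the non-robust data-driven problem. For positive radii, the complexity of the context does matter.

### 4.2 Fixed Radius

Product kernels are a standard model in contextual BO (Krause and Ong, 2011), and include the squared exponential kernel.

**Assumption 2.** The kernel is $k=k_{\mathcal X}k_{\mathcal C}$, and both factors equal 1 on the diagonal. The set $\mathcal X$ has at least two points, and the RKHS $\mathcal H_{\mathcal X}$ is dense in $C(\mathcal X)$.

Write $\phi(x,c)=a(x)\otimes b(c)$. For real $N>0$, let

$$\gamma(N)=\max_\pi\log\det\big(I+N\,\mathbb E_{x\sim\pi}[a(x)a(x)^\top]\big),\qquad \psi(N)=\gamma(N)/N,\qquad\psi(0)=1,$$

where $\pi$ ranges over laws on $\mathcal X$. This is the information gain of the action kernel, with fractional designs allowed.

Let $\alpha_i$ be the positive eigenvalues of $\Sigma=\mathbb E_P[b(c)b(c)^\top]$. Let $e_i\in\mathcal H_{\mathcal C}$ be corresponding eigenfunctions, orthonormal in $L^2(P)$. They are defined on all of $\mathcal C$. The **worst-context information gain** is

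$$\Lambda_T=\max_{c\in\mathcal C}\Big\{\sum_i\gamma(T\alpha_i)e_i(c)^2+T\Big(1-\sum_i\alpha_ie_i(c)^2\Big)\Big\}=T\max_{c\in\mathcal C}\langle b(c),\psi(T\Sigma)b(c)\rangle . \tag{2}$$

The $i$th context direction poses a bandit problem with effective sample size $T\alpha_i$. The second term accounts for directions that are never observed. Averaging over $c\sim P$ in place of the maximum would give $\sum_i\gamma(T\alpha_i)$.

The next lemma turns any function that is hard to detect under $P$ into a regret lower bound.

**Lemma 5.** *Let Assumption 2 hold, and let $\mathcal B_t=\mathcal B$ be any nonempty set of laws. Suppose that $N\ge1$ and $g\in\mathcal H_{\mathcal C}$ satisfy $\|g\|\le1$ and $\mathbb E_Pg^2\le2N/T$. Under standard Gaussian noise, every algorithm has, for some $\|f\|\le1$,*

$$\mathbb ER_T\gtrsim T\sqrt{\frac{\psi(N)}{\log(2N)}}\ \sup_{Q\in\mathcal B}|\mathbb E_Qg| .$$

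*The constant depends only on $k_{\mathcal X}$.*

**Theorem 6 (Minimax robust regret).** *Under Assumption 2, for every $P$ and every $0<\varepsilon\le D_{\mathcal C}$,*

$$\frac{\theta}{\log T}\sqrt{T\Lambda_T}\ \lesssim\ \mathcal R_T(P,\varepsilon)\ \lesssim\ (\log T)^{3/2}\sqrt{T\Lambda_T},\qquad\theta=\frac{\varepsilon}{D_{\mathcal C}},$$

*with constants independent of $P$. The same bounds hold for any known ambiguity set that contains some law $Q_0$ and all the mixtures $(1-\theta)Q_0+\theta\delta_c$, $c\in\mathcal C$, for a given $\theta\in(0,1]$.*

The last condition holds, for some $\theta>0$, for Wasserstein balls of every finite order, total variation balls, and MMD balls with a bounded kernel. At a fixed positive radius, these problems all have the same minimax regret up to logarithms.

**Corollary 7 (Exact coverage condition).** *Let Assumption 2 hold and fix $\varepsilon>0$. If zero is the only function in $\mathcal H_{\mathcal C}$ that vanishes on the support of $P$, then $\mathcal R_T=o(T)$. Otherwise $\mathcal R_T=\Theta(T)$. The same holds for the other ambiguity sets in Theorem 6.*

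For a Matérn context kernel, this condition means full support. For the squared exponential kernel, any support with nonempty interior suffices.

### 4.3 Dependence on the Radius

For convex bodies $K\subseteq\mathcal C$, define

$$G=\sup_p\frac1{\deg p}\log\frac{\max_{\mathcal C}|p|}{\max_K|p|},$$

where $p$ ranges over nonconstant real polynomials. This is the maximum over $\mathcal C$ of the pluricomplex Green function of $K$. Chebyshev polynomials show that $G>0$ whenever $K\ne\mathcal C$, and that $G=\operatorname{arccosh}r$ when $K=-K$ and $\mathcal C=rK$.

**Theorem 8 (Squared exponential kernel).** *Let $k$ be squared exponential and $|\mathcal X|\ge2$. Let $P$ be supported on $K$, with a density bounded away from zero there. Put $q_T=\log T/\log\log T$. Then, uniformly in $\varepsilon\in[0,D_{\mathcal C}]$,*

$$\mathcal R_T(P,\varepsilon)=\sqrt T\,\big(1+\varepsilon e^{Gq_T}\big)\,e^{o(q_T)} .$$

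At a fixed positive radius with $K\neq\mathcal C$, regret $T^{1/2+o(1)}$ is therefore attainable, while $\tilde O(\sqrt T)$ is impossible.

Now let $\mathcal X=[0,1]^{d_x}$ and $\mathcal C=[0,1]^{d_c}$. Let $k$ be the isotropic Matérn kernel of smoothness $\nu>1$ on $[0,1]^d$, which is not a product kernel. Call a law *regular* if its density is bounded above and away from zero on $\mathcal C$. Define

$$\Phi_T(\varepsilon)=T^{\frac{\nu+d_x}{2\nu+d_x}}+\min\Big\{\varepsilon\,T^{\frac{\nu+d+1}{2\nu+d}},\ T^{\frac{\nu+d}{2\nu+d}}\Big\}.$$

**Theorem 9 (Matérn kernel).** *The following hold for all sufficiently large $T$.*

*(i) If $P$ dominates a positive multiple of Lebesgue measure, then $\mathcal R_T(P,\varepsilon)=\tilde O(\Phi_T(\varepsilon))$ for all $\varepsilon$. The constant depends on $P$ only through that multiple.*

*(ii) Let $\nu\ge2$ and $P=p_0\delta_0+(1-p_0)P'$, with $0<p_0<1$ and $P'$ regular. Then $\mathcal R_T(P,\varepsilon)\gtrsim\Phi_T(\varepsilon)$ for all $\varepsilon$.*

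*(iii) If $P$ is regular and $\varepsilon>0$ is fixed, then $\mathcal R_T(P,\varepsilon)\gtrsim T^{(\nu+d)/(2\nu+d)}$.*

For $\nu\ge2$, this identifies $\Phi_T$ as the minimax rate over laws bounded below, and a single law is hardest at all radii. The rate has two thresholds,

$$\varepsilon_-=T^{-\frac{\nu}{2\nu+d_x}+\frac{\nu-1}{2\nu+d}},\qquad\varepsilon_+=T^{-\frac1{2\nu+d}} .$$

Below $\varepsilon_-$, robustness does not change the rate, and the exponent is independent of $d_c$. This range includes radii of order $T^{-1/2}$. Between the thresholds, the regret is proportional to the radius. Above $\varepsilon_+$, the problem is as hard as optimization in all $d$ variables. By (iii), this last rate applies at every fixed radius even when $P$ is known and uniform.

A common tractable substitute for (1), used in the acquisition function of Micheli et al. (2025), is $\mathbb E_Pf(x,\cdot)-\varepsilon\operatorname{Lip}(f(x,\cdot))$. As a learning target, it has no saturation at $\varepsilon_+$.

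**Corollary 10 (Lipschitz relaxation).** *Let $\nu\ge2$ and let $P$ be regular. For all large $T$, the minimax regret for this substitute objective is $\gtrsim\varepsilon T^{(\nu+d+1)/(2\nu+d)}$. At a fixed radius, this is polynomially larger than $\mathcal R_T(P,\varepsilon)$.*

## 5 CONCLUSIONS AND FUTURE WORK

For product kernels, the cost of distributional robustness with uncontrolled contexts is the information gain at the worst context. The linear term in earlier bounds is necessary exactly when the support of the contexts does not determine the function.

Several questions remain. For Matérn kernels at shrinking radii, we have not determined the rate for regular laws or for $1<\nu<2$. Our upper bounds assume a time-invariant context law and ambiguity sets fixed in advance. Finally, Algorithm 1 uses a fine net of actions and maximizes over pairs of contexts, so a practical version needs further work.

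## References

- Abbasi-Yadkori, Y. (2013). *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.
- Cai, X. and Scarlett, J. (2021). On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Huang, X., Song, L., Xue, K. and Qian, C. (2024). Stochastic Bayesian optimization with unknown continuous context distribution via kernel density estimation. *AAAI*.
- Husain, H., Nguyen, V. and van den Hengel, A. (2023). Distributionally robust Bayesian optimization with φ-divergences. *NeurIPS*.
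- Inatsu, Y., Takeno, S., Karasuyama, M. and Takeuchi, I. (2022). Bayesian optimization for distributionally robust chance-constrained problem. *ICML*.
- Kirschner, J., Bogunovic, I., Jegelka, S. and Krause, A. (2020). Distributionally robust Bayesian optimization. *AISTATS*.
- Kirschner, J. and Krause, A. (2019). Stochastic bandits with context distributions. *NeurIPS*.
- Krause, A. and Ong, C. (2011). Contextual Gaussian process bandit optimization. *NeurIPS*.
- Lee, J. and Raginsky, M. (2018). Minimax statistical learning with Wasserstein distances. *NeurIPS*.
- Liu, Y., Wang, Y. and Singh, A. (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
- Luong, K., Nguyen, T., Ta, H., Dam, T. Q. and Tran, H. T. (2026). Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654.
- Ma, C. and Scarlett, J. (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
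- Micheli, F., Balta, E. C., Tsiamis, A. and Lygeros, J. (2025). Wasserstein distributionally robust Bayesian optimization with continuous context. *AISTATS*. arXiv:2503.20341.
- Nguyen, T., Gupta, S., Ha, H., Rana, S. and Venkatesh, S. (2020). Distributionally robust Bayesian quadrature optimization. *AISTATS*.
- Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*.
- Ramazyan, T. and Derkach, D. (2026). Ensemble distributionally robust Bayesian optimisation. arXiv:2605.07565.
- Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.
- Tay, S. S., Foo, C. S., Urano, D., Leong, R. and Low, B. K. H. (2022). Efficient distributionally robust Bayesian optimization with worst-case sensitivity. *ICML*.
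- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Valko, M., Korda, N., Munos, R., Flaounas, I. and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
- Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory* 11.

# Supplementary Materials

## A BACKGROUND ON DUALITY AND CONCENTRATION

**(F1) Wasserstein duality** (Blanchet and Murthy, 2019). For Lipschitz $g$, let $g^\tau(c)=\min_{c'\in\mathcal C}\{g(c')+\tau\|c-c'\|\}$. Then

$$\inf_{Q\in\mathcal B^\varepsilon(Q_0)}\mathbb E_Qg=\max_{\tau\ge0}\{\mathbb E_{Q_0}g^\tau-\tau\varepsilon\}.$$

Also $g^\tau=g$ for $\tau\ge\operatorname{Lip}(g)$.

**(F2) Elliptical potential** (Abbasi-Yadkori, 2013). If $\|v_t\|\le1$, then

$$\sum_t\|v_t\|^2_{(I+\sum_{j<t}v_jv_j^\top)^{-1}}\le2\log\det\Big(I+\sum_tv_tv_t^\top\Big).$$

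**(F3) Finite-dimensional approximation.** Suppose that a random vector $v$ with $\|v\|\le1$ stays within $\zeta$ of a fixed $m$-dimensional subspace. The eigenvalues of $\mathbb Evv^\top$ after the $m$th then sum to at most $\zeta^2$, so

$$\log\det(I+T\,\mathbb Evv^\top)\le m\log(1+T)+T\zeta^2 .$$

For a Lipschitz feature map on $\mathcal X$, a net gives $m\lesssim\zeta^{-d_x}$, and hence the bound $O(T^{d_x/(d_x+2)}\log T)$.

**(F4) Change of measure.** Let $z$ be a random index, and let $Y_z\in[0,1]$ be a function of the history. Under standard Gaussian noise, the chain rule and the inequalities of Pinsker and Jensen give

$$\mathbb E_z\mathbb E_{f_z}Y_z\le\mathbb E_z\mathbb E_{f_0}Y_z+\sqrt{\mathcal K/2},\qquad\mathcal K=\tfrac12\,\mathbb E_z\mathbb E_{f_0}\sum_t(f_z-f_0)^2(x_t,c_t).$$

**(F5) Covariance concentration.** Let $v_1,\dots,v_n$ be independent with $\|v_j\|\le1$. Let $\lambda\ge12$ and $A=\lambda I+\sum_j\mathbb Ev_jv_j^\top$. With probability at least $1-8(n+1)e^{-\lambda/18}$,

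$$\pm\sum_j(v_jv_j^\top-\mathbb Ev_jv_j^\top)\preceq A/2 .$$

To see this, use Tropp (2015, Theorem 7.7.1). For independent centered Hermitian $Z_j$ with $\|Z_j\|\le B$ and $\sum_j\mathbb EZ_j^2\preceq V$, it states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)\ge u\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-u^2/2}{\|V\|+Bu/3}\Big)\quad\text{for }u\ge\sqrt{\|V\|}+B/3 .$$

Take $Z_j=\pm A^{-1/2}(v_jv_j^\top-\mathbb Ev_jv_j^\top)A^{-1/2}$, $B=1/\lambda$ and $u=1/2$. The variance has norm at most $1/\lambda$ and trace at most $n/\lambda^2$. Adding a rank-one projection divided by $\lambda$ gives $V$ with $1/\lambda\le\|V\|\le2/\lambda$ and $\operatorname{tr}V/\|V\|\le n+1$. The Hilbert space case follows by compressing to increasing finite-dimensional subspaces.

## B MAIN PROOFS

Bounds in expectation follow from those in probability by taking $\delta=1/T$, since $R_T\le2T$.

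### B.1 Proofs of the general upper bound

**Proof of Lemma 1.** The case $\varepsilon=0$ is trivial. Otherwise, call the maximum $\omega$. Subdividing the segment from $c$ to $c'$ gives $|g(c)-g(c')|\le(1+\|c-c'\|/\varepsilon)\omega$. Integrate against an optimal coupling. ∎

**Proof of Theorem 2.**

*Step 1: independence.* Within an epoch, give each layer its own i.i.d. stream of pairs $(c,\eta)$. Let the $j$th round assigned to a layer read the $j$th pair of its stream. This does not change the law of the interaction.

Condition on the earlier epochs and on streams $1,\dots,s-1$. Whether a round stops at layer $s$, and with which action, depends only on $P_n$, the set $\hat{\mathcal B}_t$, the lower layers, and the actions already in $\mathcal D_s$. By induction on $t$, the whole action sequence of $\mathcal D_s$ is therefore deterministic, while stream $s$ remains i.i.d. Since $w_s>n^{-1/2}$, an epoch uses $O(\log T)$ layers.

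*Step 2: a good event.* For any state of any dataset, with observations $(x_j,c_j,y_j)$ and $\phi_j=\phi(x_j,c_j)$, put

$$A=\lambda I+\sum_j\Sigma_{x_j,P},\qquad\hat A=\lambda I+\sum_j\Sigma_{x_j,P_n},\qquad M=\lambda I+\sum_j\phi_j\phi_j^\top .$$

For $x\in\mathcal X_0$, let $\mathcal N(x)$ consist of $\phi(x,P)$ and a $1/(2T)$-net of $\mathcal L_{P_n}(x)$. By Assumption 1, its size can be taken polynomial in $T$. With probability at least $1-\delta$, the following hold for all epochs, all dataset states and all $x\in\mathcal X_0$:

- (a) $\pm(\Sigma_{x,P_n}-\Sigma_{x,P})\preceq\frac12(\Sigma_{x,P}+\lambda I/n)$ and $M\succeq A/2$.
- (b) $\|\phi(x,P_n)-\phi(x,P)\|\le\sqrt{\lambda/n}$.
- (c) $\sup_{\tau\geq0}|(\mathbb E_{P_n}-\mathbb E_P)f(x,\cdot)^\tau|\le\sqrt{\lambda/n}$.
- (d) $|\eta_j|\le\sqrt\lambda$ for all $j$, and $|\langle\ell,M^{-1}\sum_j\phi_j\eta_j\rangle|\le\sqrt\lambda\|\ell\|_{M^{-1}}$ for all $\ell\in\mathcal N(x)$.

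Item (a) follows from (F5) and Step 1, and (b) from McDiarmid's inequality. For (c), apply Hoeffding's inequality on a net of $[0,L]$, noting that $f(x,\cdot)^\tau$ is bounded by 1 and is $D_{\mathcal C}$-Lipschitz in $\tau$. For (d), condition also on the contexts of stream $s$. The inner product is then sub-Gaussian with variance proxy at most $\|\ell\|^2_{M^{-1}}$.

There are polynomially many events, each failing with probability at most $CTe^{-\lambda/C}$. A union bound therefore applies when $C_0$ is large.

*Step 3: the widths are valid.* A dataset has at most $n$ points, so summing (a) gives $A/2\preceq\hat A\preceq3A/2$. Hence $M\succeq\hat A/3$. The estimation error is

$$e=\mu-f=M^{-1}\sum_j\phi_j\eta_j-\lambda M^{-1}f .$$

By (d), $\|e\|\le1+\sqrt n$, and $|\langle\ell,e\rangle|\le2\sqrt\lambda\|\ell\|_{M^{-1}}$ on $\mathcal N(x)$. Passing from the net to $\mathcal L_{P_n}(x)$ adds at most $(3+\sqrt n)/(2T)\le2n^{-1/2}$. Using (b) for $\phi(x,P)$, we obtain

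$$|\langle\ell,e\rangle|\le w_s(x)/4\qquad\text{for all }\ell\in\mathcal L_{P_n}(x)\cup\{\phi(x,P)\}.$$

In the general setting, every $Q\in\mathcal B_t$ is within $2\varepsilon$ of $P$, so Lemma 1 gives $|\mathbb E_Qe(x,\cdot)|\le w_s(x)$. In the data-driven setting, it gives $|\mathbb E_Qe(x,\cdot)|\le3w_s(x)/4$ on $\hat{\mathcal B}_t$. By (F1) and (c), moving the center from $P_n$ to $P$ changes the robust value of $f$ by at most $w_s(x)/4$. In both settings,

$$|\hat V(x)-V_t(x)|\le w_s(x).$$

*Step 4: elimination.* Elimination occurs only when all widths on $S$ are at most $2^{-s}$. The best action in $\mathcal X_0$ therefore survives, and every survivor of layer $s$ is within $4\cdot2^{-s}$ of it in robust value. An action played at layer $s$ thus has

$$r_t\le8\cdot2^{-s}+L/T\le8w_s(x_t)+L/T .$$

For $s=1$ this holds because $r_t\le2$. Finally, $\hat A\succeq A/2$ and (b) give $\sigma_{P_n,\lambda}\le\sqrt2\,\sigma_{P,\lambda}+n^{-1/2}$, and $n\ge t/2$. ∎

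**Proof of Theorem 3.** Since $\sigma_{P,\lambda}\le\sigma_{P,1}$, the squared widths in Theorem 2 sum to at most $\Gamma_T(\varepsilon)$ over each dataset. By Cauchy–Schwarz, epoch $n$ contributes $\lesssim\sqrt{\lambda n(1+\Gamma_T(\varepsilon))\log T}$. Sum over the dyadic values of $n$. ∎

**Proof of Corollary 4.** Jensen's inequality gives $\Sigma_{x,P}\succeq\phi(x,P)\phi(x,P)^\top$, so $\Gamma_T(0)\le2\bar\gamma_T$ by (F2). The map $x\mapsto\phi(x,P)$ is Lipschitz, so (F3) applies. ∎

### B.2 Proofs for a fixed radius

**Proof of Lemma 5.** It suffices to treat $N\ge N_0$ for a constant $N_0$, because for smaller $N$ the hypothesis also holds at $N_0$.

*Step 1: functions of the action.* We use the construction of Ma and Scarlett (2026). Let $\pi$ attain $\gamma(N)$. It exists because $U=\mathbb E_\pi aa^\top$ depends continuously on $\pi$, from the weak topology to the trace norm. Put $A=U+I/N$ and $d_\pi=\operatorname{tr}(A^{-1}U)$.

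Differentiating the objective toward a point mass gives $\|a(x)\|^2_{A^{-1}}\le d_\pi$ for every $x$. The $\pi$-average of the left side is $d_\pi$, so equality holds $\pi$-almost surely. For $z\sim\pi$, the functions $u_z=A^{-1}a(z)/d_\pi$ therefore satisfy

$$u_z(z)=1,\qquad|u_z|\le1,\qquad\|u_z\|^2\le N/d_\pi,\qquad\mathbb E_zu_z(x)^2\le1/d_\pi\ \text{ for all }x .$$

Applying $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ to the eigenvalues of $NU$ gives

$$\frac{\gamma(N)}{1+\log(1+N)}\le d_\pi\le N .$$

We also have $d_\pi\ge3/2$ for $N\geq N_0$. Indeed, fix distinct points $x^1,x^2$. By density there are $v_1,v_2\in\mathcal H_{\mathcal X}$ with $v_i(x^i)\ge1$ and $v_1^2+v_2^2\le5/4$. One of them has $\mathbb E_\pi v_i^2\le5/8$, and Cauchy–Schwarz gives $1\le d_\pi(5/8+\|v_i\|^2/N)$.

*Step 2: hard instances.* Change the sign of $g$ if needed, so that $\Delta:=\sup_{\mathcal B}\mathbb E_Qg=\sup_{\mathcal B}|\mathbb E_Qg|$. Fix $\bar u\in\mathcal H_{\mathcal X}$ with $1\le\bar u\le21/20$, and define

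$$f_0=-\kappa\,\bar u\otimes g,\qquad f_z=-\kappa\,(\bar u-u_z)\otimes g,\qquad\kappa=\kappa_0\sqrt{d_\pi/N},$$

where $\kappa_0=\min\{1/30,\,1/(1+\|\bar u\|)\}$. These functions lie in the unit ball. Under $f_0$ every action suffers the loss $g$, and $f_z$ nearly removes this loss at $z$.

Since $\bar u-u_z\ge0$, the robust value of $f_z$ is exactly $-\kappa\Delta(\bar u(x)-u_z(x))$. Comparing with the action $z$ gives

$$r_t\ge\kappa\Delta\,\big(19/20-u_z(x_t)\big).$$

*Step 3: testing.* The context $c_t$ is independent of $x_t$, so in (F4)

$$\mathcal K\le\frac T2\,\kappa^2\,\frac1{d_\pi}\,\frac{2N}T=\kappa_0^2 .$$

Let $X_z=T^{-1}\sum_tu_z(x_t)\in[-1,1]$. We have $\mathbb E_z\mathbb E_{f_0}X_z\le d_\pi^{-1/2}\le5/6$. By (F4), $\mathbb E_z\mathbb E_{f_z}X_z\le5/6+\sqrt2\kappa_0\le5/6+1/20$. Hence $\mathbb E_z\mathbb E_{f_z}R_T\ge\kappa\Delta T/15$, and the lower bound on $d_\pi$ completes the proof. ∎

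**Proof of Theorem 6.** The function $\gamma$ is nondecreasing, and $\log(1+N)\le\gamma(N)\le N$. The function $\psi$ is nonincreasing, because each log-determinant is concave in $N$ and vanishes at zero. In particular, $\Lambda_T\ge\gamma(T)\ge1$.

Let $J=1+\lfloor\log_2T\rfloor$. Let $\Pi_0$ be the spectral projection of $T\Sigma$ onto $[0,2)$, and $\Pi_j$ the one onto $[2^j,2^{j+1})$ for $1\le j<J$. On the $j$th interval, $\psi$ is within a factor 2 of $\psi(2^j)$. With $m_j=\max_c\|\Pi_jb(c)\|^2$, definition (2) gives

$$\frac T2\max_jm_j\psi(2^j)\le\Lambda_T\le2T\sum_jm_j\psi(2^j). \tag{3}$$

*Upper bound.* Every element of $\mathcal L_P(x)$ has the form $a(x)\otimes v$, with $v$ in

$$\mathcal V=\{\mathbb E_Pb\}\cup\{b(c)-b(c'):\|c-c'\|\le\varepsilon\}.$$

Fix an action sequence and put $U_t=\sum_{i<t}a(x_i)a(x_i)^\top$. Then

$$\|a(x_t)\otimes v\|^2_{(I+U_t\otimes\Sigma)^{-1}}\le\|\Pi_0v\|^2+\sum_{j\ge1}\|\Pi_jv\|^2\,\|a(x_t)\|^2_{(I+2^jU_t/T)^{-1}} .$$

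Apply (F2) to the vectors $\sqrt{2^j/T}\,a(x_t)$, and use $1\le2\psi(1)$ for $j=0$. This gives

$$\Gamma_T(\varepsilon)\le2T\sum_j\psi(2^j)\max_{v\in\mathcal V}\|\Pi_jv\|^2 . \tag{4}$$

Since $\|\Pi_jv\|^2\le4m_j$, (3) yields $\Gamma_T(\varepsilon)\le16J\Lambda_T$. Now apply Theorem 3.

For any other known ambiguity set, run Algorithm 1 with that set and with $\varepsilon=D_{\mathcal C}$. The proof of Theorem 2 only needs its members to be within $2\varepsilon$ of $P$, which is then automatic.

*Lower bound.* By (3), some $j$ has $Tm_j\psi(2^j)\ge\Lambda_T/(2J)$. Let $c$ attain $m_j$, and put $g=\Pi_jb(c)/\sqrt{m_j}$. Then

$$\|g\|=1,\qquad\mathbb E_Pg^2\le2^{j+1}/T,\qquad g(c)=\sqrt{m_j}.$$

The ambiguity set contains $Q_0$ and $(1-\theta)Q_0+\theta\delta_c$, where $Q_0=P$ for the Wasserstein ball. Hence $\sup_Q|\mathbb E_Qg|\ge\theta\sqrt{m_j}/2$. Apply Lemma 5 with $N=2^j$. ∎

**Proof of Corollary 7.** If some $g$ of unit norm vanishes on the support of $P$, Lemma 5 with $N=1$ gives $\mathcal R_T\gtrsim\theta\|g\|_\infty T$.

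Otherwise $\Sigma$ is injective, so its spectral projections onto $[0,\alpha)$ tend strongly to zero as $\alpha\to0$. The convergence is uniform on the compact set $\mathcal V$. Given $\zeta>0$, choose $\alpha\in(0,1)$ such that the projection of every $v\in\mathcal V$ has norm at most $\zeta$. Then

$$\lambda\,\sigma^2_{P,\lambda}(x_t\mid\mathcal D^{(t)})\le\zeta^2+4\lambda\|a(x_t)\|^2_{(I+\alpha U^{(t)})^{-1}},$$

where $U^{(t)}$ is the sum of $aa^\top$ over $\mathcal D^{(t)}$. There are $O(\log^2T)$ datasets. By (F2) and (F3), the last terms sum to $O(\alpha^{-1}\gamma(T)\log^3T)=o(T)$. Theorem 2 and Cauchy–Schwarz give $\limsup_T\mathcal R_T/T\le C\zeta$, and $\zeta$ is arbitrary. ∎

### B.3 Proof for the squared exponential kernel

**Proof of Theorem 8.** Rescale to unit length scale. The kernel is universal, and $\mathcal H_{\mathcal C}$ has the orthonormal basis $e^{-\|c\|^2/2}c^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$ (Steinwart and Christmann, 2008, Chapter 4).

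We have $\sum_{|\beta|=j}c^{2\beta}/\beta!=\|c\|^{2j}/j!$. By Cauchy–Schwarz, truncating the expansion of $g$ at degree $q\geq1$ therefore gives

$$g=e^{-\|c\|^2/2}p+g_{\rm rem},\qquad\deg p\le q,\qquad\|g_{\rm rem}\|_{C^1(\mathcal C)}\le C^q\|g\|/\sqrt{q!}. \tag{5}$$

The same truncation on $\mathcal X$, together with (F3), shows that $\gamma(T)$ is polylogarithmic.

We use three standard facts about polynomials of degree at most $q$.

- On a convex body, $\max\|\nabla p\|\le Cq^2\max|p|$ (Wilhelmsen, 1974).
- Consequently, $\max_K|p|\le Cq^{d_c}\|p\|_{L^2(K)}$.
- The absolute values of the coefficients of $p$ sum to at most $C^q\max_K|p|$, as one sees from a Chebyshev expansion on a cube inside $K$. In particular, $G<\infty$.

Fix $\zeta\in(0,1)$. If $q\sim(1\pm\zeta)q_T$, then $q!=T^{1\pm\zeta+o(1)}$ and $C^q=T^{o(1)}$.

*Upper bound.* Since $\|\Pi_jv\|^2\le3\cdot2^j\|v\|^2_{(I+T\Sigma)^{-1}}$, inequality (4) gives

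$$\Gamma_T(\varepsilon)\le6J\gamma(T)\sup\big\{\langle v,g\rangle^2:\ v\in\mathcal V,\ \|g\|^2/T+\mathbb E_Pg^2\le1\big\}.$$

For such $v$ and $g$, we have $|\langle v,g\rangle|\le\max\{1,\varepsilon\operatorname{Lip}(g)\}$. Take $q=\lceil(1+\zeta)q_T\rceil$ in (5). For large $T$, the remainder has $C^1$ norm at most 1, so $\|p\|_{L^2(K)}\le C$. The polynomial inequalities and the definition of $G$ give $\operatorname{Lip}(g)\le Cq^{d_c+2}e^{Gq}$. Apply Theorem 3, noting that powers of $\log T$ are $e^{o(q_T)}$.

*Lower bound.* Choose a nonconstant $p_1$ with $\max_K|p_1|=1$ and $\max_{\mathcal C}|p_1|\ge e^{(G-\zeta)\deg p_1}$. Let $p$ be its largest power with degree $q\le(1-\zeta)q_T$, and put $g=T^{-1/2}e^{-\|c\|^2/2}p$. Then $\mathbb E_Pg^2\le1/T$, and $\|g\|^2\le C^{2q}q!/T\le1$ for large $T$. Lemma 5 with $N=1$ gives

$$\mathcal R_T\gtrsim T\theta\|g\|_\infty\gtrsim\varepsilon\sqrt T\,e^{(G-\zeta)q}.$$

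The choice $p=1$, with $Q=P$, gives $\mathcal R_T\gtrsim\sqrt T$. Letting $\zeta\to0$ in the upper and lower bounds proves the theorem. ∎

### B.4 Proofs for the Matérn kernel

The RKHS norm is equivalent to the norm of $H^{\nu+d/2}([0,1]^d)$ (Wendland, 2005). This space embeds in $C^1$, so Assumption 1 holds. Put

$$h=1/\lceil T^{1/(2\nu+d)}\rceil,\qquad\rho=1/\lceil T^{1/(2\nu+d_x)}\rceil\le h .$$

Up to constants, $\Phi_T(\varepsilon)=T\big(\rho^\nu+h^{\nu-1}\min\{\varepsilon,h\}\big)$.

**Proof of Theorem 9(i).** We use the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with scaling and the Sobolev embedding. If $\|e\|\le1$, then on every cube of side $r$ there is a polynomial $p$ of degree at most $q=\lceil\nu+d/2\rceil$ with

$$\|e-p\|_\infty+r\|\nabla(e-p)\|_\infty\le Cr^\nu. \tag{6}$$

Fix an action sequence. For $r\in\{\rho,h\}$, partition $\mathcal X$ into cubes of side $r$. On each cube, let $v(x)$ be the vector of monomials of degree at most $q$ in the rescaled coordinates, multiplied by a constant so that $\|v\|\le1$. Let $\mathcal I_t$ be the set of earlier rounds whose actions lie in the cube of $x_t$, and put

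$$\xi_t=\|v(x_t)\|_{(I+\sum_{j\in\mathcal I_t}v(x_j)v(x_j)^\top)^{-1}} .$$

Suppose that $|F|\le1$ and that $F$ is within $Cr^\nu$ of a polynomial of degree at most $q$ on this cube. That polynomial has bounded coefficients in the rescaled coordinates, so Cauchy–Schwarz gives

$$F(x_t)^2\lesssim r^{2\nu}+\xi_t^2\Big(1+|\mathcal I_t|r^{2\nu}+\sum_{j\in\mathcal I_t}F(x_j)^2\Big). \tag{7}$$

By (F2), the $\xi_t^2$ sum to $O(\log T)$ on each cube. Hence the quantities $E_t(r,B)^2=r^{2\nu}+\xi_t^2(B+|\mathcal I_t|r^{2\nu})$ satisfy

$$\sum_tE_t(r,B)^2\lesssim(Br^{-d_x}+Tr^{2\nu})\log T. \tag{8}$$

The width $\sigma_{P,1}(x_t\mid x_{1:t-1})$ is the supremum of $|\langle\ell,e\rangle|$ over $\ell\in\mathcal L_P(x_t)$ and over all $e$ with

$$\|e\|^2+\sum_{j<t}\mathbb E_Pe(x_j,\cdot)^2\le1 .$$

Fix such an $e$.

*The mean.* Let $F(x)=\mathbb E_Pe(x,\cdot)$. Integrating (6) over the context cubes shows that (7) applies with $r=\rho$. By Jensen's inequality, $\sum_{j<t}F(x_j)^2\le1$. Thus $|F(x_t)|\lesssim E_t(\rho,1)$.

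*The increments.* Let $\mathcal C'$ be a context cube of side $h$ containing $c$. By (6) and the equivalence of norms on polynomials,

$$e(x_j,c)^2\lesssim h^{-d_c}\int_{\mathcal C'}e(x_j,\cdot)^2+h^{2\nu}\lesssim h^{-d_c}\,\mathbb E_Pe(x_j,\cdot)^2+h^{2\nu}.$$

Applying (7) to $F=e(\cdot,c)$ with $r=h$ gives $\|e(x_t,\cdot)\|_\infty\lesssim E_t(h,h^{-d_c})$. Then (6) and Markov's polynomial inequality give $\|\nabla_ce(x_t,\cdot)\|_\infty\lesssim E_t(h,h^{-d_c})/h$. Every increment at scale $\varepsilon$ is therefore $\lesssim\min\{1,\varepsilon/h\}E_t(h,h^{-d_c})$.

By (8), $\Gamma_T(\varepsilon)\lesssim T\big(\rho^{2\nu}+h^{2\nu}\min\{1,\varepsilon/h\}^2\big)\log T$. Apply Theorem 3. ∎

For the lower bounds, write $W(g)=\inf_{Q\in\mathcal B^\varepsilon(P)}\mathbb E_Qg$.

**Lemma 11.** *Let $r\in\{\rho,h\}$, and let $g$ be a fixed smooth function of $c$. Let $H$ be smooth on $\mathbb R^{d_c}$ and supported in a ball of radius $r$, with $\|\partial^\beta H\|_\infty\le C_\beta r^{\nu-|\beta|}$ for every $\beta$. If $Tr^{d_x}\mathbb E_PH^2\le C$, then*

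$$\mathcal R_T\gtrsim T\Delta,\qquad\Delta=W(g+H)-W(g).$$

*Proof.* Assume $\Delta>0$. Fix a smooth bump with values in $[0,1]$, maximum 1 and support inside $(0,1)^{d_x}$. Let $\varphi_z$ be its rescaled copy on the $z$th action cube of side $r$, with $z$ uniform. Put $f_0=\kappa g$ and $f_z=\kappa(g+\varphi_zH)$.

For integers $j\geq0$, the $H^j$ norm of $\varphi_zH$ is $O(r^{\nu+d/2-j})$. By interpolation, its RKHS norm is bounded. For a small constant $\kappa$, all these functions thus lie in the unit ball, and $\mathcal K\le\frac12\kappa^2Tr^{d_x}\mathbb E_PH^2\le1/8$.

By (F4), the expected fraction of rounds spent in cube $z$ under $f_z$, averaged over $z$, is at most $r^{d_x}+1/4\le3/4$. Every other round costs at least $\kappa\Delta$, because $W$ is positively homogeneous. ∎

It remains to choose $g$ so that the adversary cannot cheaply avoid $H$. If $H\ge0$ on $\mathcal C$ and $\tau$ is optimal for $g$ in (F1), then

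$$\Delta\ge\mathbb E_P\big[(g+H)^\tau-g^\tau\big], \tag{9}$$

and the integrand is nonnegative.

Fix a smooth $\chi$ with values in $[0,1]$, supported in the open unit ball and equal to 1 on the ball of radius $1/2$. Write $D=\sqrt{d_c}$, $\mathbf 1=(1,\dots,1)$ and $u=\mathbf 1/D$.

**Proof of Theorem 9(ii).** We first prove $\mathcal R_T\gtrsim Th^{\nu-1}\min\{\varepsilon,h\}$ for $\varepsilon>0$. Take $g(c)=\frac12\|c-\mathbf 1\|^2$.

Direct minimization gives $\partial_\tau g^\tau(c)=(\|c-\mathbf 1\|-\tau)_+$. The optimal $\tau$ thus solves $\mathbb E_P(\|c-\mathbf 1\|-\tau)_+=\varepsilon$, or equals 0 if $\mathbb E_P\|c-\mathbf 1\|\le\varepsilon$. In both cases, $m=D-\tau$ satisfies

$$\varepsilon\le m\le\varepsilon/p_0 .$$

The function $c'\mapsto g(c')+\tau\|c'\|$ is 1-strongly convex, with minimizer $c^*=mu$. Suppose that $H\ge0$ on $\mathcal C$, and that $H\ge B$ on the points of $\mathcal C$ within distance $r_0$ of $c^*$. The contribution of the atom to (9) then gives

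$$\Delta\ge p_0\min\{B,r_0^2/2\}. \tag{10}$$

In each of the three cases below, $H(0)=0$. Hence $\mathbb E_PH^2\lesssim h^{2\nu+d_c}$, and Lemma 11 applies with $r=h$.

*Case 1: $\varepsilon\ge p_0h/4$.* Take $H=h^\nu\chi\big(4(c-c^*)/(p_0h)\big)$. It vanishes at 0 because $m\ge\varepsilon$. Since $\nu\ge2$, (10) gives $\Delta\gtrsim h^\nu$.

In the other two cases, $\varepsilon<p_0h/4$, so $m<h/4$. Take

$$H=\beta\,\langle u,c\rangle\,\chi(c/h),\qquad\beta=\beta_0h^{\nu-1}\le\beta_0h, \tag{11}$$

where $\beta_0$ is a small constant.

*Case 2: $p_0\beta\le\varepsilon<p_0h/4$.* Within distance $m/2$ of $c^*$, we have $H\ge\beta m/2$. So (10) gives $\Delta\ge p_0^2\beta\varepsilon/8$.

*Case 3: $\varepsilon<p_0\beta$.* We claim that, on $\mathcal C$,

$$\operatorname{Lip}(g+H)\le D-\beta. \tag{12}$$

If $\|c\|\le h/2$, the gradient is $c-(1-\beta/D)\mathbf 1$, whose norm is at most $D-\beta$. If $\|c\|\ge h/2$, the inequality $\|c-\mathbf 1\|^2\le D^2-\|c\|$ gives $\|\nabla g\|\le D-h/(4D)$, while $\|\nabla H\|\le C\beta$. This proves (12) for small $\beta_0$.

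It follows that $W(g+H)\ge\mathbb E_Pg-\varepsilon(D-\beta)$. Moving the atom to $(\varepsilon/p_0)u$ shows that $W(g)\le\mathbb E_Pg-\varepsilon D+\varepsilon^2/(2p_0)$. Therefore $\Delta\ge\beta\varepsilon/2$.

*The term $T\rho^\nu$.* Apply Lemma 11 with $r=\rho$, $g=0$ and $H=\rho^\nu\chi(c/\rho)$. Here $\mathbb E_PH^2\le\rho^{2\nu}$, and

$$\Delta\ge\mathbb E_PH-\varepsilon\operatorname{Lip}(H)\ge p_0\rho^\nu-C\varepsilon\rho^{\nu-1}.$$

This gives $\mathcal R_T\gtrsim T\rho^\nu$ when $\varepsilon\le p_0\rho/(2C)$. For larger $\varepsilon$, we have $h^{\nu-1}\min\{\varepsilon,h\}\gtrsim\rho^\nu$, so the previous bound suffices. ∎

**Proof of Theorem 9(iii).** Take $g(c)=\sum_ic_i-\|c\|^2/2$, and let $\tau$ be optimal in (F1). For $c\ne c'$ in $\mathcal C$, we have $g(c)-g(c')<D\|c-c'\|$. An optimal coupling for $W(g)$ exists by compactness, so

$$\tau\varepsilon\le\mathbb E_Pg-W(g)<D\varepsilon .$$

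Write $\tau=D(1-4\zeta)$, where $\zeta\in(0,1/4]$ does not depend on $T$. Define

$$\mathcal O=\big\{c\in\mathcal C\setminus\{0\}:\ \tau\|c\|<\zeta/2,\ \ \tau c_i/\|c\|<1-3\zeta\ \text{ for all }i\big\}.$$

This set is relatively open and contains diagonal points near 0, so $P(\mathcal O)>0$. We claim that, for $c\in\mathcal O$ and $c'\in\mathcal C$,

$$g(c')+\tau\|c-c'\|-\tau\|c\|\ge\zeta\|c'\|. \tag{13}$$

If $\|c'\|\le2\zeta$, then $g(c')\ge(1-\zeta)\sum_ic_i'$. By convexity of the norm, the other two terms total at least $-(1-3\zeta)\sum_ic_i'$. If $\|c'\|>2\zeta$, then $g(c')\ge\|c'\|/2$ and $\tau\|c\|\le\|c'\|/4$. In both cases (13) follows.

Take $H=h^\nu\chi(c/h)$, so that $\mathbb E_PH^2\lesssim h^{2\nu+d_c}$. By (9) and (13),

$$\Delta\ge P(\mathcal O)\min\{h^\nu,\zeta h/2\}\gtrsim h^\nu .$$

Apply Lemma 11 with $r=h$. ∎

**Proof of Corollary 10.** The proof of Lemma 11 uses only the positive homogeneity of $W$, so it also applies to $W(g)=\mathbb E_Pg-\varepsilon\operatorname{Lip}(g)$. Take $g=\frac12\|c-\mathbf 1\|^2$ and $H$ as in (11). Then $\operatorname{Lip}(g)=D$, $\mathbb E_PH\ge0$, and (12) holds regardless of $\varepsilon$. Hence $\Delta\ge\beta_0\varepsilon h^{\nu-1}$, which gives the lower bound. The comparison with $\mathcal R_T$ follows from Theorem 9(i). ∎
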